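# Sharp bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the distance from an interior eigenvalue of a Hermitian matrix to the nearest Ritz value from a Krylov subspace. For a random starting vector this distance is, with high probability at any prescribed step, at most quadratic in the angle between the eigenvector and the subspace. No gap and no condition on the other Ritz values is needed. A lower bound shows that the estimate gives the true error for every matrix, up to polynomial factors, and the worst-case tail probability is found exactly. For an arbitrary starting vector a quadratic bound holds at one of any two consecutive steps, but not at every step. These results correct and sharpen a bound of Johnson and Kennedy.

## 1. Introduction

This paper determines how closely the Ritz values from a Krylov space approach an interior eigenvalue of a Hermitian matrix. These are the approximations that the ordinary Lanczos algorithm produces in exact arithmetic.

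Let $\lambda$ be an eigenvalue of an $N\times N$ Hermitian matrix $A$, with $N_+\ge1$ eigenvalues above it and $N_-\ge1$ below it, counted with multiplicity. Let $W$ be the width of the spectrum and $\gamma$ the distance from $\lambda$ to the nearest different eigenvalue. Assume that the starting vector $v$ has a non-zero projection onto the eigenspace of $\lambda$, and normalize this projection to a unit vector $z$.

Write $d_n$ for the distance from $\lambda$ to the nearest Ritz value from $\mathcal K_n(A,v)=\operatorname{span}(v,Av,\dots,A^{n-1}v)$, and $\psi_n$ for the angle between $z$ and this space. The error is governed by

$$
\mathcal E_n\equiv\min\bigl\{(u,|A-\lambda|\,u):\ u\in\mathcal K_n(A,v),\ (z,u)=1\bigr\}\ \le\ W\tan^2\psi_n. \tag{1}
$$

We call $v$ *random* if it is a standard real Gaussian vector and $A$ is real ($\kappa=1$), or if it is a standard complex Gaussian vector ($\kappa=2$). Put

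$$
m=\frac{N_+N_-}{N_++N_-},\qquad C=2+2\sqrt{\frac{\kappa m}{\pi}}.
$$

Our main result is that **for random $v$, every $n\ge1$ and every $t>1$,**

$$
\Pr\bigl(d_n>t\,\mathcal E_n\bigr)\le\frac Ct, \tag{2}
$$

$$
\Pr\Bigl(d_n<\frac{\min(\mathcal E_n,\gamma)}{2t}\Bigr)\le\frac{nC}t. \tag{3}
$$

In particular $d_n\le(CW/\delta)\tan^2\psi_n$ with probability at least $1-\delta$. If $\kappa N_+\ge4$ and $\kappa N_-\ge4$, then (2) has the sharp form

$$
\Pr\bigl(d_n>t\,\mathcal E_n\bigr)\le\Phi(t)\equiv\max_{r>0}\ \Pr\Bigl(\frac{X+rY}{|X-rY|}>t\Bigr), \tag{4}
$$

where $X$ and $Y$ are independent $\chi^2$ variables with $\kappa N_+$ and $\kappa N_-$ degrees of freedom. The supremum of the left side over all $n$ and all matrices with the given $N_\pm$ equals $\Phi(t)$.

**For an arbitrary $v$ and every $n\ge1$** we prove

$$
\min(d_n,d_{n+1})\le\frac{2}{1/d_n+1/d_{n+1}}\le\frac W2\tan^2\psi_n, \tag{5}
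$$

the middle term being zero if either distance vanishes.

Johnson and Kennedy [7] state a quadratic bound for every $v$ and every step. We show that no such bound is true. Inequalities (2) and (5) recover their rate in the two settings where it survives, and they give a faster rate for voids away from the centre of the spectrum. The strongest earlier bounds known to us for a prescribed step [1, 2] allow exceptional cases in which half of the exponent is lost. Inequality (2) removes this exception for random starting vectors.

In §2 we indicate where such bounds are used. Notation is fixed in §3, and §4 proves estimates for general subspaces. In §5 we review earlier bounds, prove (2)–(5), and derive explicit rates. The examples of §6 establish sharpness.

## 2. Applications

Eigenvalues in or near a void of the spectrum are needed for deflating the sign function in lattice QCD, which motivated [7], and for finding states in the band gaps of solids. The Lanczos algorithm usually finds them quickly. The obstacle to proving this is that a void may also contain a spurious Ritz value. When that value comes close to $\lambda$, the two Ritz vectors mix and the error may become linear in $\psi_n$.

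One remedy is to change the extraction method. Shao [16] obtains quadratic accuracy from a prescribed subspace by a randomized Petrov–Galerkin projection followed by a Rayleigh quotient, and illustrates the linear behaviour of ordinary interior Ritz values. For the eigenvalues, (2) shows that no change is necessary when the subspace is a randomly started Krylov space. In the classical analysis of extremal eigenvalues [11], randomness provides an overlap with the eigenvector. Here it also keeps spurious Ritz values from spoiling the approximation.

## 3. Basic Properties of Hermitian Matrices

We order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_N$, with orthonormal eigenvectors $z_i$, so that $W=\lambda_1-\lambda_N$. Shifting $A$ leaves its Krylov spaces unchanged. We therefore take $\lambda=0$, except in §5.1, §5.5 and the Appendix.

Let $P_+$, $P_0$ and $P_-$ be the spectral projectors for the positive, zero and negative eigenvalues. Then $z=P_0v/\|P_0v\|$ and

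$$
|A|=A(P_+-P_-),\qquad \gamma(1-P_0)\le|A|\le W(1-P_0).
$$

If $u$ and $u'$ are orthogonal unit vectors, then $|(u',Au)|\le W/2$, because the midpoint of the spectrum may be subtracted from $A$ without changing this inner product.

## 4. Subspace Bounds

### 4.1 Two Quadratic Forms

Let $z$ be a unit vector with $Az=0$, and let $\mathcal U$ be any subspace not orthogonal to it. Define $d$, $\psi$ and $\mathcal E$ for $\mathcal U$ as in §1. The shortest $u\in\mathcal U$ with $(z,u)=1$ has the form $z+w$, where $w\perp z$ and $\|w\|=\tan\psi$. Since $(u,|A|u)=(w,|A|w)\le W\tan^2\psi$, this proves (1).

Let the columns of $B$ be a basis of $\mathcal U$, and put $c=B^\dagger z\ne0$. If $B^\dagger|A|B$ is positive definite, the Cauchy–Schwarz inequality gives

$$
1/\mathcal E=c^\dagger(B^\dagger|A|B)^{-1}c. \tag{6}
$$

If $d>0$ then $B^\dagger AB$ is invertible, and $F\equiv c^\dagger(B^\dagger AB)^{-1}c$ does not depend on the basis. In an orthonormal basis the inverse has norm $1/d$ and $\|c\|=\cos\psi$. Hence

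$$
d\,|F|\le\cos^2\psi\le1. \tag{7}
$$

Thus $d$ can greatly exceed $\mathcal E$ only if the two sides of the spectrum nearly cancel in $F$.

### 4.2 Rescaled Subspaces

To vary the balance between the two sides, consider the subspaces $D\mathcal U$, where

$$
D=\sqrt x\,P_++P_0+\sqrt y\,P_-,\qquad x,y>0,\qquad s\equiv x/y.
$$

If $B^\dagger|A|B$ is singular, then $\mathcal U$ contains a null vector of $A$. This vector is fixed by $D$, so $d=0$ for every $D\mathcal U$. We call this the *trivial case*.

Otherwise the semidefinite matrices $B^\dagger|A|P_\pm B$ have a definite sum, and we may choose the basis so that

$$
B^\dagger|A|P_+B=\operatorname{diag}(\xi_k),\qquad B^\dagger|A|P_-B=\operatorname{diag}(\eta_k),\qquad \xi_k,\eta_k\ge0,\quad \xi_k+\eta_k=1.
$$

In the basis $DB$ of $D\mathcal U$, the forms of $|A|$ and $A$ are $\operatorname{diag}(x\xi_k+y\eta_k)$ and $\operatorname{diag}(x\xi_k-y\eta_k)$, while $(DB)^\dagger z=c$. Define the real rational functions

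$$
F_\pm(s)=\sum_k\frac{|c_k|^2}{s\xi_k\pm\eta_k},\qquad R(s)=\frac{F_+(s)}{F_-(s)}.
$$

We check below that $F_-$ is not identically zero. By (6) and (7), the subspace $D\mathcal U$ satisfies

$$
d\le|R(s)|\,\mathcal E \tag{8}
$$

for all but finitely many values of $s>0$.

The function $R$ has two properties that hold whatever the subspace. First, let $s$ have argument $\varphi\in(0,\pi)$. Then $s\xi_k+\eta_k$ has argument in $[0,\varphi]$, and $s\xi_k-\eta_k$ has argument in $[\varphi,\pi]$. The non-zero terms of $F_+$ and $F_-$ therefore lie in the sectors $[-\varphi,0]$ and $[-\pi,-\varphi]$, respectively. Each sector has opening less than $\pi$, so each sum is non-zero and lies in its sector. Hence $0\le\arg R(s)\le\pi$. By the open mapping theorem, $R$ is either constant or maps the open upper half-plane into itself.

Second, if $s$ is purely imaginary then $F_-(s)=-\overline{F_+(s)}$, so $|R(s)|=1$.

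### 4.3 Exceptional Rescalings

Fix $t>1$. We call a measurable set $J\subseteq\mathbb R$ *thin* if

$$
\int_J\operatorname{sech}(\sigma-\tau)\,d\sigma\le4\arctan(1/t)\qquad\text{for every }\tau\in\mathbb R. \tag{9}
$$

Put $\ell=2\operatorname{artanh}(1/t)$. Since $\int_{-\ell}^{\ell}\operatorname{sech}\sigma\,d\sigma=4\arctan\tanh(\ell/2)$, an interval of length $2\ell$ is thin, with equality in (9) when $\tau$ is its midpoint.

We claim that $J=\{\sigma:|R(e^\sigma)|>t\}$ is thin. The argument uses the invariance of harmonic measure, known as Löwner's lemma, of which Boole's identity [3] is a limiting form.

If $R$ is constant, then $|R|=1$ and $J$ is empty. Otherwise consider

$$
\omega(w)=1-\frac1\pi\arg\frac{w-t}{w+t},\qquad\operatorname{Im}w>0.
$$

This function is bounded and harmonic. Its boundary values are $1$ for real $|w|>t$ and $0$ for real $|w|<t$. For $w=e^{i\vartheta}$ we have $(w-t)(\bar w+t)=1-t^2+2it\sin\vartheta$, so

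$$
\omega(e^{i\vartheta})=\frac1\pi\arctan\frac{2t\sin\vartheta}{t^2-1}\le\frac2\pi\arctan\frac1t.
$$

The composition $\omega\circ R$ is also bounded and harmonic in the upper half-plane. Apart from finitely many points, its boundary values are the indicator of $\{s\in\mathbb R:|R(s)|>t\}$. Poisson's formula at $ie^\tau$, where $|R|=1$, gives

$$
\frac1\pi\int_{|R(s)|>t}\frac{e^\tau\,ds}{s^2+e^{2\tau}}=\omega\bigl(R(ie^\tau)\bigr)\le\frac2\pi\arctan\frac1t.
$$

Discarding $s<0$ and substituting $s=e^\sigma$ yields (9).

Adding finitely many points preserves thinness. With (8), and including the trivial case, we have proved:

> **(U)** For every $\mathcal U$ there is a thin set $J$ such that $d\le t\mathcal E$ for $D\mathcal U$ whenever $\ln(x/y)\notin J$.

### 4.4 A Lower Bound

Suppose in addition that $P_0\mathcal U=\operatorname{span}(z)$, as holds for a Krylov space. In the trivial case $\mathcal E=0$, and there is nothing to prove. Otherwise every $u\in D\mathcal U$ satisfies

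$$
\|u\|^2=|(z,u)|^2+\|(1-P_0)u\|^2\le\Bigl(\frac1{\mathcal E}+\frac1\gamma\Bigr)(u,|A|u).
$$

Rescale the columns of $DB$ so that the form of $|A|$ becomes the identity. The Gram matrix $G$ of this basis then has $\|G\|\le2/\min(\mathcal E,\gamma)$. The form of $A$ becomes the diagonal matrix $\Delta$ with entries

$$
\Delta_k=\frac{s\xi_k-\eta_k}{s\xi_k+\eta_k}.
$$

Each Ritz value $\theta$ solves $\Delta w=\theta Gw$ for some $w\neq0$, so $|\theta|\ge\min_k|\Delta_k|/\|G\|$.

If $\xi_k\eta_k=0$ then $|\Delta_k|=1$. Otherwise $\Delta_k=\tanh\frac12\bigl(\ln s-\ln(\eta_k/\xi_k)\bigr)$, which has modulus below $1/t$ only when $\ln s$ lies in an interval of length $2\ell$. Therefore:

> **(L)** There are at most $\dim\mathcal U$ thin intervals such that $d\ge\min(\mathcal E,\gamma)/(2t)$ for $D\mathcal U$ whenever $\ln(x/y)$ lies in none of them.

## 5. Error Bounds

### 5.1 Earlier Bounds

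The bounds of Kaniel [8], Paige [13] and Saad [14] reach an eigenvalue by annihilating all the Ritz values above it. This makes their prefactor very large in the interior of the spectrum.

Johnson and Kennedy [7] apply these bounds to $A'=-(A-\Lambda)^2$. Let $\lambda'_1\ge\dots\ge\lambda'_N$ be the eigenvalues of $A'$, with $\lambda'_j=-(\lambda-\Lambda)^2$, and put

$$
K'=\prod_{i<j}\frac{\lambda'_i-\lambda'_N}{\lambda'_i-\lambda'_j},\qquad \mu'=\sqrt{\frac{\lambda'_j-\lambda'_{j+1}}{\lambda'_{j+1}-\lambda'_N}}.
$$

Let $\tan\angle'$ be the norm of the component of $v$ belonging to $\lambda'_{j+1},\dots,\lambda'_N$, divided by $|(z,v)|$. Up to the use of Ritz values of $A'$ in $K'$, they state that the error at step $n$ is at most

$$
\frac{2(\lambda'_j-\lambda'_N)}{|\lambda-\Lambda|}\,(K'\tan\angle')^2\,e^{-2(n-2j)\mu'+O(\mu'^2)} \tag{10}
$$

for every shift $\Lambda$. Their passage from $A'$ back to $A$ uses the minimax principle. That principle compares Ritz values counted from an end of the spectrum, and does not control the one near $\lambda$. In §6.1 we show that (10) can fail even for the nearest Ritz value.

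For every vector and every step, the standard residual argument [15, Ch. 4] gives the linear bound $d_n\le\frac12W\tan\psi_n$. The usual quadratic bounds divide by the unknown distance from $\lambda$ to the other Ritz values.

Kuijlaars [12] found asymptotic rates for sequences of matrices by potential theory. Beckermann [1] sharpened them, and Beckermann, Güttel and Vandebril [2] extended them to rational Krylov spaces. The underlying inequality in [1, 2] bounds the *product* of the distances from $\lambda$ to the Ritz values on either side of it. It yields the quadratic rate apart from exceptional indices, for which only half the exponent is obtained.

Alternation between consecutive steps is a known phenomenon. Denisov and Simon [5] show that a suitable neighbourhood of an isolated eigenvalue cannot contain two Ritz values at two consecutive steps. Knizhnerman studied well-isolated eigenvalues in [9], and every-other-step results for indefinite linear systems appear in [6, 10]. Combining [5] with the product inequality gives a two-step quadratic bound whose constant depends on the isolation of $\lambda$. The contribution of (5) is an explicit constant that involves no gap.

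### 5.2 Bounds for an Arbitrary Starting Vector

Use the Lanczos basis of the smallest invariant subspace containing $v$. In this basis $A$ is a real symmetric tridiagonal matrix $H$ with off-diagonal entries $0<\beta_k\le W/2$. Let $H_k$ be its leading $k\times k$ block.

The subspace contains $z$. The coordinate vector $\phi$ of $z$ satisfies $H\phi=0$ and $\phi_1>0$, so it is real. Put $\phi^{(k)}=(\phi_1,\dots,\phi_k)^T$ and $S_k=\|\phi^{(k)}\|^2=\cos^2\psi_k$.

We may assume that $d_n$ and $d_{n+1}$ are positive. Then $H$ has order at least $n+2$, and $H_k$ is invertible for $k=n,n+1$. For these $k$, the first $k$ rows of $H\phi=0$ read $H_k\phi^{(k)}=-\beta_k\phi_{k+1}e_k$. Hence $\phi_{k+1}\ne0$ and

$$
\phi^{(k)T}H_k^{-1}e_k=-\frac{S_k}{\beta_k\phi_{k+1}}. \tag{11}
$$

Let $w$ be the vector $H_n^{-1}\phi^{(n)}$ with a zero appended. By (11) its $n$th entry is $-S_n/(\beta_n\phi_{n+1})$, so

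$$
H_{n+1}w=\phi^{(n+1)}-\frac{S_{n+1}}{\phi_{n+1}}\,e_{n+1}.
$$

Multiply on the left by $\phi^{(n+1)T}H_{n+1}^{-1}$ and use (11) again. With $F_k=\phi^{(k)T}H_k^{-1}\phi^{(k)}$, the result is

$$
F_n-F_{n+1}=\frac{S_{n+1}^2}{\beta_{n+1}\phi_{n+1}\phi_{n+2}}.
$$

By (7) the left side has modulus at most $S_{n+1}(1/d_n+1/d_{n+1})$. Moreover $2|\phi_{n+1}\phi_{n+2}|\le1-S_n$. Therefore

$$
\frac1{d_n}+\frac1{d_{n+1}}\ge\frac{2S_n}{\beta_{n+1}(1-S_n)}\ge\frac4{W\tan^2\psi_n},
$$

which proves (5).

### 5.3 Bounds for a Random Starting Vector

We now average over the rescalings of §4.2. Averaging over a single coupling parameter is the idea behind Wegner's estimate [17] for random operators. Here the parameter is supplied by the starting vector.

Put $x=\|P_+v\|^2$, $y=\|P_-v\|^2$, and

$$
\tilde v=P_+v/\sqrt x+P_0v+P_-v/\sqrt y.
$$

For random $v$ the three variables $x$, $y$ and $\tilde v$ are independent, and $z$ is determined by $\tilde v$. Since $v=D\tilde v$ and $D$ commutes with $A$,

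$$
\mathcal K_n(A,v)=D\,\mathcal K_n(A,\tilde v).
$$

We condition on $\tilde v$ and apply §4 to $\mathcal U=\mathcal K_n(A,\tilde v)$.

The variables $x$ and $y$ have gamma distributions with a common scale and with shapes $a=\kappa N_+/2$ and $b=\kappa N_-/2$. Thus $\sigma=\ln(x/y)$ has the log-concave density

$$
f(\sigma)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,\frac{e^{a\sigma}}{(1+e^\sigma)^{a+b}}.
$$

Its maximum is at $e^\sigma=a/b$. Recall that $\Gamma(p)=\sqrt{2\pi}\,p^{p-1/2}e^{-p+\rho(p)}$, where $\rho$ is positive and decreasing. It follows that

$$
f_{\max}=\sqrt{\frac{ab}{2\pi(a+b)}}\;e^{\rho(a+b)-\rho(a)-\rho(b)}\le\sqrt{\frac{\kappa m}{4\pi}}.
$$

It remains to bound the probability of a thin set $J$. For $\sigma$ in an interval $I=[\tau_1,\tau_2]$,

$$
2=e^{-|\sigma-\tau_1|}+e^{-|\sigma-\tau_2|}+\int_Ie^{-|\sigma-\tau|}\,d\tau.
$$

Use $e^{-|\sigma|}\le\operatorname{sech}\sigma$, integrate over $J\cap I$, and apply (9). This gives

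$$
|J\cap I|\le(4+2|I|)\arctan(1/t).
$$

The sets $I_h=\{f\ge h\}$, for $0<h<f_{\max}$, are intervals, and $\int_0^{f_{\max}}|I_h|\,dh=1$. Consequently

$$
\int_Jf\,d\sigma=\int_0^{f_{\max}}|J\cap I_h|\,dh\le(4f_{\max}+2)\arctan\frac1t\le\frac Ct.
$$

With (U) this proves (2), and with (L) it proves (3). Both hold conditionally on $\tilde v$, and hence unconditionally.

### 5.4 The Optimal Tail

Suppose that $a,b\ge2$. The event in the definition (4) of $\Phi$ is $|\ln(X/Y)-\ln r|<\ell$. Hence $\Phi(t)=\int_If$, where $I=[\tau-\ell,\tau+\ell]$ maximizes this integral among intervals of its length. Maximality implies $f(\tau-\ell)=f(\tau+\ell)$.

The function $h(\sigma)=f(\sigma)\cosh(\sigma-\tau)$ therefore takes a common value $h_0$ at the ends of $I$. Writing $\zeta=\tanh(\sigma-\tau)$, we find

$$
(\ln h)'=\frac{(a+\zeta)-(b-\zeta)e^\sigma}{1+e^\sigma}.
$$

This has the sign of $\ln\frac{a+\zeta}{b-\zeta}-\sigma$. The derivative of the latter expression is

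$$
(1-\zeta^2)\Bigl(\frac1{a+\zeta}+\frac1{b-\zeta}\Bigr)-1\le\frac{4(1-\zeta^2)}{4-\zeta^2}-1=-\frac{3\zeta^2}{4-\zeta^2}.
$$

So $h$ increases strictly and then decreases strictly. In particular $h\ge h_0$ on $I$, and $h\le h_0$ outside $I$.

For any thin set $J$, the usual bathtub argument now gives

$$
\int_Jf-\int_If=\int(1_J-1_I)(h-h_0)\operatorname{sech}(\sigma-\tau)\,d\sigma+h_0\int(1_J-1_I)\operatorname{sech}(\sigma-\tau)\,d\sigma\le0.
$$

The first integrand is nowhere positive. The second integral is non-positive by (9), since $I$ gives equality there. With (U) this proves (4). Optimality is shown in §6.2.

### 5.5 Convergence Rates

Any polynomial $q$ with $\deg q<n$ and $q(\lambda)=1$ gives

$$
\tan^2\psi_n\le\sum_{\lambda_i\ne\lambda}|q(\lambda_i)|^2\,\frac{|(z_i,v)|^2}{|(z,v)|^2}. \tag{12}
$$

Through (1), (2) and (5), every such polynomial yields a bound for the Ritz values.

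First take the shifted and squared polynomial of [7]. Assume that $\lambda'_j$ is simple, that $\lambda'_{j+1}>\lambda'_N$, and that $n=2k\ge2j$. Let $T_k$ denote the Chebyshev polynomials, and set $q(x)=p\bigl(-(x-\Lambda)^2\bigr)$ with

$$
p(x')=\frac{T_{k-j}\Bigl(1+2\frac{x'-\lambda'_{j+1}}{\lambda'_{j+1}-\lambda'_N}\Bigr)}{T_{k-j}(1+2\mu'^2)}\ \prod_{i<j}\frac{\lambda'_i-x'}{\lambda'_i-\lambda'_j}.
$$

Then $\deg q\le n-2$. The product vanishes at $\lambda'_1,\dots,\lambda'_{j-1}$ and is at most $K'$ on $[\lambda'_N,\lambda'_{j+1}]$. Hence

$$
\tan^2\psi_{n-1}\le\Xi\equiv4(K'\tan\angle')^2e^{-2(n-2j)\operatorname{arsinh}\mu'}.
$$

Thus $\min(d_{n-1},d_n)\le W\Xi/2$ for every $v$. For random $v$ we have $d_n\le CW\Xi/\delta$ with probability at least $1-\delta$. These are valid replacements for (10), and neither contains the factor $1/|\lambda-\Lambda|$.

There is no need to restrict $q$ to polynomials in $A'$. Let $\mathfrak e$ be a finite union of non-degenerate compact intervals that contains all the eigenvalues different from $\lambda$, but not $\lambda$. Let $g$ be its Green function with pole at infinity. Christiansen, Simon and Zinchenko [4, (1.5) and (1.8)] prove that

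$$
\frac1{\cosh kg(\lambda)}\le\min_{\deg q\le k,\ q(\lambda)=1}\ \max_{\mathfrak e}|q|\le\frac{e^{\mathcal{PW}}}{\cosh kg(\lambda)},
$$

where the Parreau–Widom constant $\mathcal{PW}<\infty$ depends only on $\mathfrak e$ and $\lambda$. For random $v$ we conclude that, with probability at least $1-\delta$,

$$
d_n\le\frac{4CW}{\delta}\,e^{2\mathcal{PW}}\,\tan^2\psi_1\;e^{-2(n-1)g(\lambda)}. \tag{13}
$$

For every $v$, the same bound holds for $\min(d_n,d_{n+1})$ with $C/\delta$ replaced by $1/2$. The Appendix gives an elementary bound of this type and compares its exponent with that of (10).

### 5.6 Discussion

Combining (2) and (3) gives, with probability at least $1-2\delta$,

$$
\frac{\delta}{2nC}\min(\mathcal E_n,\gamma)\le d_n\le\frac C\delta\,\mathcal E_n.
$$

Once $\mathcal E_n\le\gamma$, it therefore determines the error for the given matrix up to polynomial factors. This includes any superlinear convergence caused by the discreteness of the spectrum.

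The factor $C$ is of order $\sqrt{\min(N_+,N_-)}$. In (13), the factor $C/\delta$ costs $\ln(C/\delta)/(2g(\lambda))$ additional steps, whereas an exceptional step in the earlier theory halves the exponent. By a union bound, $d_k\le(nC/\delta)\mathcal E_k$ holds simultaneously for all $k\le n$ with probability at least $1-\delta$. Thus the stopping step may depend on the computation.

The upper bounds extend beyond single-vector Krylov spaces. Let $V$ be an $N\times p$ standard Gaussian matrix, let $z$ be a fixed unit eigenvector for $\lambda$, and take the span of the columns of $f_1(A)V,\dots,f_k(A)V$ for fixed functions $f_i$. Section 5.3 applies with $x=\|P_+V\|_F^2$ and $y=\|P_-V\|_F^2$. Hence (2) and (4) hold with $N_\pm$ replaced by $pN_\pm$. This covers block Lanczos, rational Krylov spaces with fixed poles, and subspace iteration with fixed filters.

The proof uses the rotational invariance of the starting vector. It does not cover random sign vectors, and it does not address rounding errors.

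## 6. Examples

Most of the examples follow from one formula. Suppose that $v$ has components in exactly $n+1$ eigenspaces, with eigenvalues $0,x_1,\dots,x_n$ and squared norms $w_0,w_1,\dots,w_n$. Let $L_i=\prod_{k\ne i}x_k/(x_k-x_i)$, so that $q(0)=\sum_iL_iq(x_i)$ whenever $\deg q<n$.

In the orthonormal basis formed by these components, $\mathcal K_n(A,v)$ is the orthogonal complement of the vector with entries $1$ and $-L_i\sqrt{w_0/w_i}$. Put $p_i=L_i^2w_0/w_i$. The secular equation for a compression to a hyperplane, and the Cauchy–Schwarz inequality, give the Ritz values $\theta$ and $\mathcal E_n$:

$$
\frac1\theta=\sum_{i=1}^n\frac{p_i}{x_i-\theta},\qquad\frac1{\mathcal E_n}=\sum_{i=1}^n\frac{p_i}{|x_i|}. \tag{14}
$$

### 6.1 Exceptional Steps

Take $A=\operatorname{diag}(1,0,-2)$ and $v=(\sqrt8\,\varepsilon,3,\varepsilon)$, so that $\tan\psi_1=\varepsilon$. For $n=2$, equation (14) becomes

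$$
3\theta^2=2\varepsilon^2(1-\theta)(2+\theta),
$$

whence $d_2\sim2\varepsilon/\sqrt3$ as $\varepsilon\to0$. With $\Lambda=1/4$ we have $j=1$, $K'=1$, $\mu'=1/3$ and $\tan\angle'=\varepsilon$. So (10) is a constant multiple of $\varepsilon^2$, and it is violated for small $\varepsilon$.

In the same example $d_1\sim\frac23\varepsilon^2$ and $W=3$. The middle term of (5) is therefore asymptotic to $\frac49W\tan^2\psi_1$. The constant $\frac12$ in the second inequality of (5) cannot be replaced by any number below $\frac49$.

Exceptional steps can persist throughout the iteration, as in the familiar symmetric example [5]. Let the eigenvalues and the weights of $v$ be symmetric about $0$, and let $\mathcal K_{2k}(A,v)$ have dimension $2k$. It is the orthogonal sum of $\mathcal V=\mathcal K_k(A^2,v)$ and $A\mathcal V$, and the compression of $A$ to either summand vanishes. The Ritz values are then plus and minus the singular values of $A|_{\mathcal V}$. Hence

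$$
d_{2k}=\min_{u\in\mathcal V,\ \|u\|=1}\|Au\|\ge\gamma\sin\psi_{2k}.
$$

The error is linear in the angle at every such step.

### 6.2 Sharpness of the Random Bounds

In (14), suppose that $x_i\to\bar x_i\ne0$ and $\varepsilon p_i\to\bar p_i$ as $\varepsilon\to0$. Let $\Sigma_\pm$ be the sums of $\bar p_i/|\bar x_i|$ over the positive and negative $\bar x_i$, and assume $\Sigma_+\ne\Sigma_-$.

The secular equation reads $\theta\sum_i\varepsilon p_i/(x_i-\theta)=\varepsilon$. On a fixed small neighbourhood of zero the sum is bounded away from zero. The equation therefore has a root there, and every root there is asymptotic to $\varepsilon/(\Sigma_+-\Sigma_-)$. Consequently

$$
\frac{d_n}{\mathcal E_n}\longrightarrow\frac{\Sigma_++\Sigma_-}{|\Sigma_+-\Sigma_-|}. \tag{15}
$$

*Exact optimality of (4).* Take $n=2$, and let $A$ have eigenvalues $1$, $0$ and $-r^{1/3}$ with multiplicities $N_+$, $N_0$ and $N_-$. Let $v$ be random and let $N_0\to\infty$, so that $\varepsilon=1/w_0\to0$ almost surely. Here $\Sigma_+/\Sigma_-=rw_2/w_1$. The limit in (15) therefore has the continuous distribution of $(X+rY)/|X-rY|$. Choosing the maximizing $r$ shows that $\Phi(t)$ cannot be reduced for any $t>1$.

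*A simple eigenvalue.* Take $n=4$, let $0$ be simple, and give each of the four eigenvalues $\pm1\pm\sqrt\varepsilon$ multiplicity $M$, so that $m=M$. Then $\varepsilon L_i^2\to1/64$. Numbering the positive eigenvalues first,

$$
\frac{\Sigma_+}{\Sigma_-}=\frac{1/w_1+1/w_2}{1/w_3+1/w_4}.
$$

The $w_i$ are independent and have relative variance $2/(\kappa M)$. By the central limit theorem, $\sqrt{2\kappa M}\,(\Sigma_+-\Sigma_-)/(\Sigma_++\Sigma_-)$ tends in law to a standard normal variable $Z$. Letting first $\varepsilon\to0$ and then $M\to\infty$, we obtain

$$
\Pr\bigl(d_4>t'\sqrt{2\kappa m}\;\mathcal E_4\bigr)\longrightarrow\Pr(|Z|<1/t').
$$

For large $t'$ the right side is asymptotic to $\sqrt{2/\pi}/t'$. This equals $2\sqrt{\kappa m/\pi}/t$ with $t=t'\sqrt{2\kappa m}$. Thus the decay $1/t$, the growth $\sqrt m$ and the leading constant in (2) are all optimal, even for a simple eigenvalue.

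The same holds for every fixed $n>4$. Add $n-4$ distinct simple eigenvalues far from the origin. They have $\bar p_i=0$, and they multiply the four original $L_i$ by factors arbitrarily close to $1$.

## Appendix A. Chebyshev Polynomials

We use the bound $|T_k|\le1$ on $[-1,1]$ and the identity $T_k(1+2\mu^2)=\cosh(2k\operatorname{arsinh}\mu)$. An explicit polynomial for (12) is obtained by symmetrizing the classical extremal trigonometric polynomial for a circular arc.

Scale the spectrum into $[-1,1]$ and write $\lambda=\cos\varphi$. Suppose that no different eigenvalue has the form $\cos\vartheta$ with $\vartheta$ in the arc $(\varphi-\alpha_1,\varphi+\alpha_2)\subset(0,\pi)$, where $\alpha_1,\alpha_2>0$. Let $\varphi_0$ be the midpoint of this arc and $\alpha$ its half-length. Define

$$
\chi(\vartheta)=T_k\Bigl(1+2\,\frac{\cos(\vartheta-\varphi_0)-\cos\alpha}{1+\cos\alpha}\Bigr),\qquad \mu^2=\frac{\sin(\alpha_1/2)\sin(\alpha_2/2)}{\cos^2(\alpha/2)}.
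$$

Then $|\chi|\le1$ on the rest of the circle, and $\chi(\varphi)=T_k(1+2\mu^2)$.

The formula $Q(\cos\vartheta)=\chi(\vartheta)+\chi(-\vartheta)$ defines a polynomial of degree at most $k$. It satisfies $|Q|\le2$ at the other eigenvalues, and

$$
Q(\lambda)\ge T_k(1+2\mu^2)-1=2\sinh^2(k\operatorname{arsinh}\mu).
$$

Taking $q=Q/Q(\lambda)$ and $k=n-1\ge1$ in (12) gives

$$
\tan^2\psi_n\le\frac{\tan^2\psi_1}{\sinh^4\bigl((n-1)\operatorname{arsinh}\mu\bigr)}. \tag{16}
$$

To compare exponents, let the spectrum extend from $-1$ to $1$, and let $\lambda$ be alone in a narrow void whose edges are at distances $\gamma_1$ and $\gamma_2$ from it. To leading order in the width of the void, the exponent per step in (16) is

$$
4\mu\sim2\sqrt{\frac{\gamma_1\gamma_2}{1-\lambda^2}}.
$$

In (10) with $j=1$, the best shift is to leading order the midpoint of the void, which gives $2\mu'\sim2\sqrt{\gamma_1\gamma_2}/(1+|\lambda|)$. The exponent in (16) is larger by the factor $\sqrt{(1+|\lambda|)/(1-|\lambda|)}$, which is unbounded as the void moves towards either end of the spectrum.
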